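# A Pointwise Proof of the Spectral Bound for Threshold Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the Spectral-Bound Theorem of Roychowdhury, Orlitsky, Siu and Kailath: if a boolean function is a threshold function of given boolean inputs, then its generalized spectrum has ℓ₁ norm at least 1. The generalized spectrum is a least-squares fit, and a fit of smaller norm can be improved at every point at once by adding a small multiple of the gate's weights.

We also obtain: (1) their Uniqueness Theorem, as the case of a zero spectrum on a smaller domain; and (2) the same bound for best fits under any error measure that decreases when all pointwise errors decrease. A separate short argument gives (3) their two constructions of gates with weakly correlated inputs, the first with 2n inputs instead of 3n, for n ≥ 2 variables. The earlier arguments for the two theorems already take only a few lines. Our proof of the spectral bound uses less structure than they do, but is not shorter.

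## 1 Introduction

A threshold gate outputs the sign of a weighted sum of its inputs. Inside a circuit these inputs are themselves boolean functions, and a basic question is how many of them are needed to produce a given output.

Chow [3] showed that a threshold function of the variables is determined by its mean and its correlations with them. Bruck [2] extended this to parity inputs, and bounded the number of parities from below in terms of the Fourier coefficients of the output. Roychowdhury, Orlitsky, Siu and Kailath [7] extended both results to general boolean inputs, in their Uniqueness Theorem and Spectral-Bound Theorem. We treat the second as the main theorem, since it implies the first once it is stated on an arbitrary finite domain.

The earlier proofs known to us share one plan. They take an inner product with the gate's weighted sum and evaluate it in two ways, once by orthogonality and once by signs. In this paper we instead *add* the weighted sum to the best approximation of the output. The theorem then reduces to a fact about a single real number: a point that moves toward an endpoint of [−1, 1], without leaving the interval, gets closer to that endpoint.

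Moving along a separating direction is an old idea. Albert and Anderson [1] use it to show that logistic regression has no maximum-likelihood estimate on completely separated data. We have not seen it applied to the spectral bound.

We give the definitions first, then the results and their relation to earlier work, and then complete proofs. No proof relies on a cited result.

## 2 Definitions and Background

Let X be a nonempty finite set. The setting of [7] is X = {−1, 1}ⁿ. Real functions on X are written as column vectors, and a function is *boolean* if its values are ±1. For any vector b, let ‖b‖₁ = Σ|bᵢ|.

Fix boolean input functions f₁, …, f_S, and let Y be the matrix with these columns. Every entry of Y has magnitude at most 1, so Yb takes its values in [−1, 1] whenever ‖b‖₁ ≤ 1.

**Definition 1** A boolean function f is a *threshold function* of f₁, …, f_S if there is a weight vector w ∈ ℝ^S such that (Yw)(x) is nonzero and has the sign of f(x) for every x ∈ X.

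Any positive multiple of w serves equally well.

**Definition 2** The *correlation* of f and g is C_{fg} = fᵀg/|X|. The *correlation vector* of f is C_{fY} = Yᵀf/|X|. A *generalized spectrum* of f is any β ∈ ℝ^S satisfying

$$Y^TY\beta=Y^Tf. \tag{1}$$

For linearly independent inputs this is the vector (YᵀY)⁻¹Yᵀf of [7]. We do not need independence. Equation (1) is the usual formula for a *least-squares fit*: β minimizes ‖f − Yb‖₂ over all b, because (1) gives

$$\|f-Yb\|_2^2=\|f-Y\beta\|_2^2+\|Y(b-\beta)\|_2^2. \tag{2}$$

## 3 Summary of Results

Many boolean functions can have the same correlation vector, but the output of a gate is identified by its own.

**Uniqueness Theorem** [7] *If f is a threshold function of f₁, …, f_S, and g is a boolean function with C_{gY} = C_{fY}, then g = f.*

A correlation between boolean functions has at most |X| + 1 possible values, which gives the following count.

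**Corollary 1** [7] *Any S boolean functions of n variables have at most (2ⁿ + 1)^S threshold functions.*

Chow's proof, in the form given in [4, Theorem 17], applies to arbitrary inputs: if g ≠ f, then (f − g)ᵀYw > 0. We do not claim to simplify it. Our observation is that this theorem needs no argument of its own, because it is a case of the next one.

**Spectral-Bound Theorem** [7] *If f is a threshold function of f₁, …, f_S, then every generalized spectrum β of f satisfies*

$$\sum_{i=1}^S|\beta_i|\ge 1,\qquad\text{and therefore}\qquad S\ge \frac{1}{\max_i|\beta_i|}.$$

For orthogonal inputs β = C_{fY}, and for distinct parities the theorem is Bruck's bound.

Two earlier arguments are closest to ours. Write h = Yw.

- *The norm argument.* Bruck's proof (see also [6, Section 5.1]) combines Plancherel's identity, a bound on the coefficients of h, and Hölder's inequality. Adapted to general inputs, it reads ‖h‖₁ = hᵀf = hᵀYβ ≤ ‖β‖₁ maxᵢ|hᵀfᵢ| ≤ ‖β‖₁‖h‖₁.
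- *The orthant argument.* If ‖β‖₁ < 1, then the residual f − Yβ lies in the same orthant as h, and yet it is orthogonal to h. The same reasoning underlies the Ho–Kashyap test for non-separability [5]. The paper [7] omits its proofs. We recall this as the argument of the journal version [8], but have not been able to check that text.

Both arguments pair h with other vectors and use orthogonality. Our proof uses only the fact that β is a best fit, and it examines one point x at a time. It never uses the form of the error measure, so it proves more without any change.

Call a real function E of the error vector (|f(x) − (Yb)(x)|)_{x∈X} *monotone* if it strictly decreases whenever all the errors strictly decrease. Examples are the largest error, the median error, and the sum of the p-th powers of the errors for any p > 0. Neither convexity nor continuity is required.

**Corollary 2** *Let f be a threshold function of f₁, …, f_S, and let E be monotone. If β minimizes E over all b ∈ ℝ^S, then ‖β‖₁ ≥ 1.*

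For inputs that are not orthogonal, the correlations cannot take the place of β in the theorem. Two constructions in [7] show this, and we keep their numbering. Here X = {−1, 1}ⁿ.

**Construction 1** *For n ≥ 2, each boolean f is a threshold function of 2n boolean inputs, of which one has correlation 2^{−(n−1)} with f and the others have correlation 0.*

**Construction 2** [7] *For n ≥ 1, each boolean f is a threshold function of 2n boolean inputs, of which two have correlation 2^{−(n−1)} with f and the others have correlation 0.*

In [7], Construction 1 has 3n inputs and assumes that n is even. That form follows from ours by adding uncorrelated inputs of weight zero. We obtain both constructions by writing the identity (r + 1) − r = 1 in binary. Sherstov [9, Section 4] discusses another threshold representation whose inputs are only weakly correlated with the output.

## 4 Proofs

**Proof of the Spectral-Bound Theorem and Corollary 2.** Suppose that ‖β‖₁ < 1, and scale the gate's weights so that ‖β‖₁ + ‖w‖₁ ≤ 1. Then both Yβ and Yβ + Yw take their values in [−1, 1]. At each x, adding (Yw)(x) is a nonzero step toward the endpoint f(x) of this interval. Hence β + w has a strictly smaller error than β at every x, and β is not a best fit. This is a contradiction, so 1 ≤ ‖β‖₁ ≤ S maxᵢ|βᵢ|. ∎

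**Proof of the Uniqueness Theorem.** Suppose that the set D on which f and g differ is nonempty. The function f − g equals 2f on D and vanishes elsewhere. Thus C_{fY} = C_{gY} says that Σ_{x∈D} f(x)fᵢ(x) = 0 for every i. On the domain D, the vector β = 0 therefore satisfies (1). The same gate still computes f on D, which contradicts the Spectral-Bound Theorem. ∎

**Proof of Construction 2.** Let N = 2ⁿ. For 0 ≤ t < N and 1 ≤ k ≤ n, let a_k(t) be +1 or −1 according as the binary digit of t with place value 2^{k−1} is 1 or 0. Each a_k sums to zero over 0, …, N − 1, and

$$\sum_{k=1}^n 2^{k-1}a_k(t)=2t-(N-1).$$

Label the N points x of X with the numbers r(x) in the list

$$0,\ 1,\ \dots,\ N-2,\ \ N/2-1,$$

in which one number occurs twice. Take as inputs

$$u_k(x)=f(x)\,a_k(r(x)+1),\qquad v_k(x)=-f(x)\,a_k(r(x)),\qquad 1\le k\le n.$$

Since (r + 1) − r = 1, we have

$$\sum_{k=1}^n 2^{k-1}(u_k+v_k)=2f, \tag{3}$$

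so f is a threshold function of these inputs.

The values of r are 0, …, N − 1, except that N − 1 is replaced by N/2 − 1. This changes only one leading digit, from 1 to 0. The values of r + 1 are 0, …, N − 1, except that 0 is replaced by N/2. This changes only one leading digit, from 0 to 1. Hence fᵀu_k = fᵀv_k = 0 for k < n, and fᵀu_n = fᵀv_n = 2. Dividing by N gives the stated correlations. ∎

**Proof of Construction 1.** Keep the notation above, and let x* be the point that received the last label in the list. Then u_n(x*) = v_n(x*) = f(x*). Let u′ and v′ be obtained from u_n and v_n by reversing the sign at x*. Each reversal lowers the inner product with f by 2, so u′ and v′ are uncorrelated with f. Moreover,

$$v_n=v'+u_n-u'.$$

Also v₁ = u₁, because r and r + 1 have opposite parity. As n ≥ 2, these two identities eliminate two different inputs, v_n and v₁, from (3), and they introduce u′ and v′. The result expresses 2f as a linear combination of 2n boolean functions. Only u_n among them is correlated with f, and its correlation is 2^{−(n−1)}. ∎

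## 5 Concluding Remarks

The spectral bound holds because any coefficient vector of ℓ₁ norm less than 1 can be improved at all points simultaneously. Orthogonality enters only through the standard identity (2), which identifies the generalized spectrum as a best fit.

If that identity is counted, our proof is about as long as the two earlier arguments, so by length alone it is not an improvement. It is simpler in what it needs: one comparison of real numbers replaces the inner-product computation, and that same comparison covers every monotone error measure.
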